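# Near-Optimal Recharging Policies for Electric Vehicles under Uncertainty and Rainflow Battery Wear

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wear caused by a recharge depends on the battery's past. Rainflow cycle counting, the standard way to measure it, needs a record of earlier turning points that can take exponentially many values. In this paper, we minimize expected operating cost plus exact rainflow wear in any explicitly given finite Markov decision model with charge levels $0,\dots,Q$ and nonnegative costs. The cost of a cycle must satisfy a power-law regularity condition, but it may depend on both depth and mean charge level and need not be convex. For input length $n$, we compute a $(1+\varepsilon)$-optimal policy in time $n^{O(1)}Q^{O(1/\sqrt{\varepsilon})}$. The policy uses $O(\varepsilon^{-1/2}\log Q)$ bits of memory. We prove matching lower bounds when a cycle costs the square of its depth. For small $\varepsilon$ and $Q\ge 1/\varepsilon$, a policy can need $\Omega(\varepsilon^{-1/2}\log Q)$ bits even on a fixed path with independent energy consumption. For general instances, the Exponential Time Hypothesis rules out time $f(\varepsilon)n^{O(1)}Q^{o(1/\sqrt{\varepsilon})}$, and exact optimization is PSPACE-hard.

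**Keywords:** electric vehicles; recharging policies; battery degradation; rainflow counting; approximation schemes

## 1 Introduction

An electric vehicle (EV) pays for a recharge twice, once at the station and again through the life of its battery. Sweda et al. (2017a) brought the second payment into route planning by adding a convex cost for charging close to capacity. They solved the deterministic problem along a path and formulated extensions with random consumption and nonhomogeneous stations. Richer descriptions of battery health and of uncertainty were left for future work.

In their model, the damage done by a recharge depends only on the charge levels before and after it. This is what allows a dynamic program to use the current level as its state. Empirical aging models behave differently. They split the charge history into cycles by *rainflow counting* and assign a cost to each cycle. Suppose that a cycle costs the square of its depth. Charging from 50 to 60 then adds $10^2=100$ if the battery has just come down from 100. The same recharge adds $60^2-50^2=1100$ if it continues a climb from 0. In general, the cost depends on an arbitrarily long list of nested turning points.

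This raises two questions. Can a nearly optimal policy under uncertainty still be computed efficiently? How much of the past must it remember? We answer both, up to constant factors in the exponents.

Our algorithm rests on one observation. A large swing of the charge level causes substantial wear, so after each such swing we can afford to alter the record slightly. We use this allowance to round one old turning point, more coarsely the less of the record it still governs. The result is a small automaton that measures the wear of *every* charge history to within a factor $1+\varepsilon$, however long the history is.

Our contributions are: *(i)* for cycle costs satisfying a power-law regularity condition (Assumption 1), such an automaton with $Q^{O(1/\sqrt\varepsilon)}$ states; *(ii)* under the same condition, a polynomial-time approximation scheme for explicitly given stochastic routing and recharging models; *(iii)* a matching unconditional lower bound on memory for quadratic cycle costs on a fixed path; and *(iv)* for quadratic cycle costs and general instances, a matching lower bound on running time under the Exponential Time Hypothesis, together with PSPACE-hardness of the exact problem. To our knowledge, no polynomial-time approximation scheme was previously known for stochastic control with rainflow costs, even in the quadratic case.

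Section 2 reviews related work, and Section 3 states the model. Section 4 develops the algorithm, and Section 5 gives the lower bounds. Extensions and conclusions follow in Sections 6 and 7. Proofs are collected in Appendix A1.

## 2 Literature review

Khuller et al. (2011) solve deterministic refueling problems with linear prices. Sweda et al. (2017a) add stopping and overcharging costs, and Sweda et al. (2017b) treat adaptive routing when stations may be unavailable. Halman et al. (2014) give approximation schemes for monotone or convex stochastic dynamic programs with a scalar state. In all of these models, one number summarizes the battery or inventory. Rainflow wear does not have this property.

Rainflow counting originates in the study of metal fatigue, and we use the four-point form of Amzallag et al. (1994). Millner (2010) and Xu et al. (2018a) model lithium-ion aging through cycle depth and mean charge level. For convex costs that depend only on depth, Shi et al. (2019) prove that rainflow wear is convex in the charge history. They also give an online policy with a bounded optimality gap for a frequency regulation problem with constant penalty prices. These results do not cover stopping costs, routing, or general random prices.

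Other authors enlarge the state. Xu et al. (2018b) divide the battery into segments, which represents a piecewise linear convex function of depth. For a quadratic cost, a fixed relative accuracy at all depths needs $\Omega(\log Q)$ segments, so listing their contents takes superpolynomially many states. Kwon and Zhu (2022) give a reinforcement learning agent the last three turning points. Srinivasa et al. (2026) and Safarzadeh Ravajiri et al. (2026) also approach rainflow costs through learning. We instead seek worst-case guarantees and determine how large the added state must be.

Several of our tools are classical. The description of rainflow counts by interval crossings goes back to Rychlik (1987, 1993). Its connection with the staircase memory of Preisach hysteresis operators is developed by Brokate et al. (1996). The dyadic partition in Section 4.1 is that of the fast multipole method (Greengard and Rokhlin (1987)). Our reductions use error-correcting codes and games against nature (Papadimitriou (1985)) in familiar ways. The new ingredients are the rounding rule, the count of the records it produces, and the multiscale instances showing that this count cannot be improved.

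## 3 Vehicle recharging problem with cycle wear

Let $Q\ge2$ be the battery capacity. An *instance* has a finite set of states, each with a charge level in $\{0,\dots,Q\}$. One state is initial, and some are terminal. Every nonterminal state has finitely many actions, each with a nonnegative rational cost and a rational distribution over next states. Besides the charge level, a state may describe location, time, traffic, prices, and station availability. Routing and Markov-correlated uncertainty are therefore included.

A *path instance* is the following special case, an integer version of the extensions in Sweda et al. (2017a, Sections 5.2 and 5.3). The vehicle passes a fixed sequence of stations. At station $i$ it raises its level from $q$ to any $y\in\{q,\dots,Q\}$ at cost

$$s_iI_{\{y>q\}}+F_i(y)-F_i(q),$$

where $s_i\ge0$ and $F_i$ is convex and nondecreasing. It then consumes an independent random integer amount $H_i\ge0$, pays a penalty $\beta(H_i-y)^+$, and arrives with level $(y-H_i)^+$. Charging and driving are separate transitions.

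To define the wear of a finite sequence of levels, add a 0 at each end and keep only the turning points. Whenever four consecutive entries $v_1,v_2,v_3,v_4$ are such that the interval spanned by $v_2,v_3$ lies in the interval spanned by $v_1,v_4$, record the inner interval as a *cycle* and delete $v_2,v_3$. Unless all levels are zero, this process ends with a sequence $0,v,0$, and we record the cycle $[0,v]$. The added zeros ensure that all cycles close. Given a table of rational cycle costs $\phi(a,b)\ge0$ for $0\le a<b\le Q$, the wear is

$$W=\sum_{\text{cycles }[a,b]}\phi(a,b).$$

A policy may be randomized and may use the whole history. It is *proper* if it reaches a terminal state with probability one, and we assume that a proper policy exists. With $C$ denoting the sum of the action costs, we seek

$$V^*=\inf_{\pi\text{ proper}}E_\pi[C+W].$$

We write $n$ for the encoding length of the instance, including its list of states and the table $\phi$. Thus $n\ge Q$, as is usual for dynamic programming on a grid of charge levels.

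A *controller* with memory set $M$ is a policy that chooses, possibly at random, an action and its next memory state from the current state and current memory state alone. We say that it uses $\log_2|M|$ bits.

### 3.1 Properties of rainflow wear

For $a<b$, let $U(a,b)$ be the number of *upcrossings* of $[a,b]$ by the sequence with its added zeros. An upcrossing is a passage from a level at most $a$ to a level at least $b$. Put $\phi(a,b)=0$ for $a\ge b$, and define

$$\mu(a,b)=\phi(a,b)-\phi(a+1,b)-\phi(a,b-1)+\phi(a+1,b-1).$$

The following classical identity shows that wear is a weighted count of upcrossings.

**Lemma 1** *The number of recorded cycles containing $[a,b]$ is $U(a,b)$. Consequently, for any order of deletions,*

$$W=\sum_{a<b}\mu(a,b)\,U(a,b).\tag{1}$$

*Proof.* See Appendix A1. ■

If $\phi(a,b)=F(b)-F(a)$, then $\mu$ vanishes for $b-a\ge2$, and a rise from $q$ to $y$ always costs $F(y)-F(q)$. This is the form of the overcharging cost of Sweda et al. (2017a). All dependence on the past comes from pairs with $b-a\ge2$, and we place the following condition on them.

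**Assumption 1** *For fixed constants $p>0$ and $\kappa\ge1$, there is a $\lambda\ge0$ such that $\phi(a,b)\ge\lambda(b-a)^p$ for all $a<b$, and $|\mu(a,b)|\le\kappa\lambda(b-a)^{p-2}$ whenever $b-a\ge2$.*

Constants in our upper bounds depend only on $p$ and $\kappa$. The assumption holds, with $\kappa$ independent of $Q$, for

$$\phi(a,b)=F(b)-F(a)+\lambda(b-a)^pR(a/Q,b/Q),$$

where $F$ is nondecreasing and $R\ge1$ is a fixed twice continuously differentiable function on $[0,1]^2$. Indeed, for $b-a\ge3$, the value $-\mu(a,b)$ is the integral over a unit square of the mixed derivative of the last term, which is $O(\lambda(b-a)^{p-2})$. The case $b-a=2$ is immediate. Irrational values can be rounded up by at most $\varepsilon\lambda/Q^2$, where $\varepsilon\le1$. This changes $W$ by a factor of at most $1+\varepsilon$ and $\kappa$ by at most 2.

This family includes the power law with $p=2.03$ used by Xu et al. (2018b), with or without an exponential factor in the mean charge level. It also includes costs that are concave in depth.

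## 4 Solution methods

We split the sum (1) into pieces, only a few of which need memory at any moment. We then compress the record of each piece and use the compressed records as the state of a dynamic program.

### 4.1 Splitting the wear into squares

Extend the range of levels to $\{0,\dots,2^h-1\}$, where $h=\lceil\log_2(Q+1)\rceil$, and set $\mu(a,b)=0$ for $b>Q$. A *dyadic interval* of size $w$, a power of two, is a set $\{iw,\dots,(i+1)w-1\}$ in this range. Its *parent* is the dyadic interval of size $2w$ containing it. A *square* of size $w$ is a product $I\times J$ of two nonadjacent dyadic intervals of size $w$, with $I$ below $J$, whose parents are adjacent. It is *active* at level $q$ if $\min I\le q\le\max J$.

**Lemma 2** *The squares partition the pairs $(a,b)$ with $b-a\ge2$, and $w<b-a<4w$ in a square of size $w$. Each dyadic interval occurs as $I$ in at most two squares and as $J$ in at most two. At any level, at most six squares of each size are active.*

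*Proof.* See Appendix A1. ■

It helps to draw a square as a board of side 1 divided into $w\times w$ tiles. The pair $(a,b)$ occupies column $\max I-a+1$ from the left and row $b-\min J+1$ from the bottom. Spread the signed *weight* $\mu(a,b)$ uniformly over its tile. Under Assumption 1, the density has absolute value at most

$$\rho_w=4^p\kappa\lambda w^p.$$

The board is initially black. Each level $q$ in the history acts on it as follows.

- If $q\le\max I$, it paints a black strip of width $\theta=\min\{1,(\max I-q+1)/w\}$ along the left edge.
- If $q\ge\min J$, it paints a white strip of width $\theta=\min\{1,(q-\min J+1)/w\}$ along the bottom edge.
- Otherwise, it does nothing.

We call the painting of a strip a *stroke*. Tile $(a,b)$ turns from black to white exactly $U(a,b)$ times. The square's contribution to (1) is therefore the total weight whitened over time. An inactive square has a single color, which is determined by the current level.

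### 4.2 A compressed record for one square

Fix $K$, a power of four. We round stroke widths down to multiples of $1/K$ and store a *record* $(\chi;u_1,\dots,u_t)$. Here $\chi$ is the color of the latest stroke, and the $u_i$ are integers satisfying

$$0\le u_i<u_{i-2}\quad(1\le i\le t),\qquad\text{where }u_{-1}=u_0=K.\tag{2}$$

The *recorded picture* is obtained by painting strips of widths $u_0/K,\dots,u_t/K$ in order, with alternating colors ending in $\chi$. Initially $t=0$ and $\chi$ is black.

Condition (2) alone allows $2^{\Theta(K)}$ records. However, moving the edge of strip $i$ affects the picture only along a segment of length $(u_{i-1}-u_{i+1})/K$. When that segment is short, $u_i$ needs little precision. Line 2 of Algorithm 1 uses this fact.

**Algorithm 1** Updating the record of one square

**Input:** a record $(\chi;u_1,\dots,u_t)$; a stroke of color $\chi'$ and width $\theta$
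**Output:** a new record and a payment
**Initialize:** $u=\lfloor K\theta\rfloor$; payment $=0$

1. **if** $u<K$ and $\chi'\ne\chi$ and $t\ge2$ **then**
2. &emsp;round $u_{t-1}$ down to a multiple of $K/2^{\lfloor\log_2(u_{t-2}-u_t)\rfloor}$
3. **if** $\chi'$ is white **then** pay the weight of the black part of the recorded picture in the bottom strip of width $u/K$
4. **if** $u=K$ **then** $t=0$
5. **else if** $\chi'\ne\chi$ **then** $t=t+1$; $u_t=u$
6. **else if** $t\ge1$ **then** $u_t=\max\{u_t,u\}$
7. $\chi=\chi'$
8. **while** $t\ge3$ and $u_t\ge u_{t-2}$ **do**
9. &emsp;$u_{t-2}=u_t$; $t=t-2$

The next lemma shows that this small alteration reduces the exponent from $K$ to $\sqrt K$.

**Lemma 3** *Algorithm 1 preserves (2) and has the following properties.*

*(i) Lines 4–9 change the recorded picture exactly as a stroke of color $\chi'$ and width $u/K$ would.*

*(ii) Line 2 changes the recorded picture on an area less than $2/K$.*

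*(iii) At most $2^{O(\sqrt K)}$ records are reachable from the initial record.*

*Proof.* See Appendix A1. ■

A wrongly colored point causes at most one wrong payment, because repainting corrects it. The total error can therefore be attributed to cycles that are deep enough to pay for it.

**Lemma 4** *Let Assumption 1 hold, and fix a square $I\times J$ of size $w$ and a finite charge history. Let $N_{I,J}$ be the number of cycles $[a,b]$ with $a\le\max I$ and $b\in J$, plus the number with $a\in I$ and $b\ge\min J$. The total payment of Algorithm 1 differs from the square's contribution to (1) by at most $4\rho_wN_{I,J}/K$.*

*Proof.* See Appendix A1. ■

### 4.3 Near-optimal policy algorithm

We now combine the records of all squares.

**Definition 1** *A **wear meter** is a deterministic finite automaton that reads charge levels and outputs a rational number at each step. Its **reading** $\widehat W$ is the sum of its outputs.*

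**Theorem 1** *Let Assumption 1 hold. For every $\varepsilon\in(0,1]$, there is a wear meter with $Q^{O(1/\sqrt\varepsilon)}$ states such that*

$$W\le\widehat W\le(1+\varepsilon)W$$

*for every finite charge history. Each transition and output is computable in time polynomial in $1/\varepsilon$ and the length of the table $\phi$.*

*Proof.* See Appendix A1. ■

The guarantee holds for each history separately. A policy that observes the meter and tries to exploit its rounding is thus subject to the same bound. Algorithm 2 optimizes against the meter.

**Algorithm 2** Finding a near-optimal policy

**Input:** an instance; $\varepsilon\in(0,1]$
**Output:** a controller $\hat\pi$ and a number $\widehat V$

1. Enumerate the reachable pairs of an instance state and a meter state.
2. Give each transition between pairs its action cost plus the meter's output.
3. Solve the resulting stochastic shortest path problem over proper policies.
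4. Return an optimal stationary policy and its expected value of $C+\widehat W$.

**Theorem 2** *Let Assumption 1 hold. Algorithm 2 can be implemented in time $n^{O(1)}Q^{O(1/\sqrt\varepsilon)}$. It returns a proper deterministic controller with $O(\varepsilon^{-1/2}\log Q)$ bits of memory, and*

$$E_{\hat\pi}[C+W]\le\widehat V\le\inf_{\pi\text{ proper}}E_\pi[C+(1+\varepsilon)W]\le(1+\varepsilon)V^*.\tag{3}$$

*Proof.* See Appendix A1. ■

The running time is polynomial for each fixed $\varepsilon$. The actual charge level is never rounded, so all battery constraints are respected exactly.

## 5 Lower bounds

Throughout this section, $\phi(a,b)=(b-a)^2$. This cost satisfies Assumption 1 with $p=\kappa=2$ and $\lambda=1$.

### 5.1 Storing bits in a charge history

An inward spiral of charge levels can store bits in its low points. An outward spiral can then charge the driver for recalling them incorrectly. We nest such spirals at many scales.

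Fix positive integers $k$ and $L$, and put

$$g_j=2^{L-j},\qquad r_i=4k+2-2i,\qquad m=4kg_1,\qquad Q_0=2m$$

for $1\le j\le L$ and $1\le i\le k$.

**Definition 2** *A **round** of tier $j$, with written bits $x\in\{0,1\}^k$ and answers $z\in\{0,1\}^k$, uses the levels*

$$b_i=m+r_ig_j,\qquad a_i=m-(r_i-1-x_i)g_j,$$

$$y_i=m+(r_i-1+z_i)g_j,\qquad a_i'=m-(r_i-z_i)g_j.$$

*It begins with the **writing part** $b_1,a_1,\dots,b_k,a_k$. If $j<L$, this is followed by one or more rounds of tier $j+1$. It ends with the **reading part** $y_k,a_k',\dots,y_1,a_1'$.*

**Lemma 5** *Consider a history consisting of level 0, one round of tier 1, level $Q_0$, and level 0. Its wear is $Q_0^2$ plus, for each round of each tier $j$,*

$$g_j^2\sum_{i=1}^k\Big(A_i-3z_i-(4r_i-4)x_i+I_{\{x_i\ne z_i\}}\Big),\qquad A_i=(2r_i-2)^2+4r_i^2.$$

*Proof.* See Appendix A1. ■

The terms linear in $x_i$ and $z_i$ can be canceled by ordinary prices, leaving a cost of $g_j^2$ per wrong answer. If each round contains four rounds of the next tier, exactly or on average, then all tiers matter equally. With $G=4^{L-1}$, the constant terms in that case have expected total

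$$\Gamma=Q_0^2+GL\sum_{i=1}^kA_i\le64k^2G+128k^3LG\le192k^3LG.\tag{4}$$

Answering a constant fraction of the bits incorrectly costs on the order of $kLG$, a relative loss of order $1/k^2$. This is the source of the exponent $1/\sqrt\varepsilon$.

### 5.2 Memory needed along a fixed path

**Theorem 3** *There are constants $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and $Q\ge1/\varepsilon$, there is a path instance with quadratic cycle cost, $O(Q^2)$ stations, and no stopping costs in which every controller of expected cost at most $(1+\varepsilon)V^*$ uses at least $c\,\varepsilon^{-1/2}\log_2Q$ bits.*

*Proof.* See Appendix A1. ■

The bound applies to randomized controllers with unlimited computing power. In particular, a controller that stores only $r$ charge levels, such as its last $r$ turning points, loses a factor $1+\Omega(1/r^2)$ on some path instance for all sufficiently large $Q$.

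### 5.3 Computation needed for general instances

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$.

**Theorem 4** *Assume ETH. Let $f$ be any function and let $\psi(\varepsilon)=o(\varepsilon^{-1/2})$ as $\varepsilon\to0$. No algorithm computes a number in $[V^*,(1+\varepsilon)V^*]$ for all instances with quadratic cycle cost in time $f(\varepsilon)\,n^{O(1)}Q^{\psi(\varepsilon)}$.*

*Proof.* See Appendix A1. ■

Under ETH, Algorithm 2 therefore cannot be improved to a fully polynomial scheme. A single round is enough to show that the exact problem is hard.

**Theorem 5** *Deciding whether $V^*$ is at most a given integer is PSPACE-hard, even for acyclic instances with quadratic cycle cost.*

*Proof.* See Appendix A1. ■

## 6 Model extensions

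### 6.1 Discounting

Let $W_t$ be the wear of the history through step $t$, with $W_{-1}=0$. For a rational discount factor $\gamma\in(0,1)$,

$$\sum_{t\ge0}\gamma^t(W_t-W_{t-1})=(1-\gamma)\sum_{t\ge0}\gamma^tW_t.$$

The right side is the expected wear when the process terminates at its current level with probability $1-\gamma$ before each action. Theorem 2 thus covers discounted operation over an infinite horizon.

### 6.2 Selling energy

Suppose that every policy is proper, as in acyclic or discounted models. The problem in Algorithm 2 is then solvable by linear programming even when action costs are negative, and the first two inequalities in (3) remain valid. This covers vehicle-to-grid service and stationary storage. The loss against any competing policy is at most $\varepsilon$ times that policy's expected wear.

## 7 Conclusions and future work

Under a power-law regularity condition, rainflow wear can be made Markovian, up to a factor $1+\varepsilon$, with $O(\varepsilon^{-1/2}\log Q)$ additional bits. This yields a polynomial-time approximation scheme for explicitly given stochastic recharging models. For quadratic cycle costs, the memory bound is tight already on a fixed path, and the exponent of the running time is tight on general instances under ETH.

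We have not optimized the constants or tested the method numerically. Our computational lower bounds do not apply to path instances with independent consumption, and it remains open whether those admit a faster scheme. We have also treated wear as a cost, without letting it reduce capacity during the planning period.

## Appendix A1: Supplemental proofs

### Proof of Lemma 1

Suppose that the sequence has at least two peaks. Since it begins and ends at 0, its first swing is no shorter than its second, and its last swing is no shorter than the preceding one. Some shortest swing is therefore interior, and it can be deleted. Hence the process ends as stated in Section 3.

Label levels at most $a$ by L and levels at least $b$ by H, and omit the others. Then $U(a,b)$ counts adjacent pairs LH. Removing repeated entries and entries that are not turning points does not change this count.

Consider a deletion with $v_1\le v_3<v_2\le v_4$; the falling case is symmetric. If $[v_3,v_2]$ contains $[a,b]$, then LHLH becomes LH, and the count falls by one. If $v_3>a$, neither deleted entry is L, and if either is H then so is $v_4$. The count is then unchanged. The case $v_2<b$ is the same with $v_1$ in place of $v_4$. Finally, $0,v,0$ has one upcrossing exactly when $[0,v]$ contains $[a,b]$. This proves the first claim.

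Telescoping gives $\phi(a',b')=\sum_{a'\le a<b\le b'}\mu(a,b)$. Summing over the cycles proves (1).

### Proof of Lemma 2

For $b-a\ge2$, let $d_w=\lfloor b/w\rfloor-\lfloor a/w\rfloor$. We have $d_1\ge2$ and $d_{2^h}=0$. Also, $d_w\le1$ implies $d_{2w}\le1$, and $d_w\ge2$ implies $d_{2w}\ge1$. Exactly one size $w$ therefore satisfies $d_w\ge2$ and $d_{2w}=1$, which proves the partition claim. For this size $d_w\in\{2,3\}$, so $w<b-a<4w$.

Two adjacent parents, with children $I_1,I_2,J_1,J_2$ in increasing order, produce the squares $I_1\times J_1$, $I_1\times J_2$, and $I_2\times J_2$. Each level belongs to at most two pairs of adjacent parents of a given size. The remaining claims follow.

### Proof of Lemma 3

*(i)* Lines 4–7 perform the stroke. If $u_t\ge u_{t-2}$, then strip $t$ covers strip $t-2$, which can be omitted. Strip $t-1$ then directly follows the wider strip $t-3$ of the same color, so it can also be omitted. Thus line 9 preserves the picture. Lowering $u_{t-1}$ in line 2 preserves (2). After lines 4–7, condition (2) can fail only at the last entry and only if $t\ge3$, and the loop restores it.

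*(ii)* For $0\le i\le t-1$, write $\ell_i=u_{i-1}-u_{i+1}$, so that $1\le\ell_i\le K$. Let $i=t-1$. Line 2 removes from strip $i$ a sliver of width less than $2^{-\lfloor\log_2\ell_i\rfloor}$, which is less than $2/\ell_i$. Points of the sliver in strip $i+1$ keep their color. Points outside strip $i-1$ exist only if $i\ge2$. They lie in strip $i-2$ by (2), so they also keep their color. The rest of the sliver has length $\ell_i/K$, and its area is less than $2/K$.

*(iii)* We first show that every reachable record satisfies

$$K/2^{\lfloor\log_2\ell_i\rfloor}\ \text{ divides }\ u_i\qquad(0\le i\le t-2).\tag{5}$$

This is automatic for $i=0$. Before an entry is appended, line 2 establishes the condition for $i=t-1$ when $t\ge2$. It can also increase $\ell_{t-2}$, which only weakens the condition at $t-2$. Raising the last entry affects only $\ell_{t-1}$. Line 9 changes none of the quantities that occur in (5) for the shortened record. Thus (5) is preserved.

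Put $\sigma=\sqrt K$, and define integers $f_i$ by $\sigma2^{f_i}=2^{\lfloor\log_2\ell_i\rfloor}$. The sum of the $\ell_i$ telescopes to at most $2K$, so

$$\sum_{i=0}^{t-1}2^{f_i}\le2\sigma.$$

Condition (5) says that $\sigma2^{-f_i}$ divides $u_i$. For $1\le i\le t-3$, it applies to both $u_{i-1}$ and $u_{i+1}$. Their difference $\ell_i$ is therefore a positive multiple of $\sigma2^{-\max\{f_{i-1},f_{i+1}\}}$. This gives $f_i\ge-\max\{f_{i-1},f_{i+1}\}$. Whatever the sign of $f_i$, it follows that

$$1+|f_i|\le2^{|f_i|}\le2^{f_{i-1}}+2^{f_i}+2^{f_{i+1}}.$$

Summing, we obtain

$$\sum_{i=1}^{t-3}(1+|f_i|)\le6\sigma.\tag{6}$$

There are $O(K^3)$ records with $t\le3$, so suppose that $t\ge4$. Encode each $f_i$ by a sign followed by $|f_i|$ ones. By (6), there are at most $3^{6\sigma+1}$ possibilities for $t$ and $(f_1,\dots,f_{t-3})$.

Fix one of them, and fix $u_1$. For $i=1,\dots,t-4$ in turn, the entry $u_{i+1}=u_{i-1}-\ell_i$ lies in a known set of $\sigma2^{f_i}$ consecutive integers. It is also a multiple of $\sigma2^{-f_{i+1}}$. It has at most

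$$\max\{1,2^{f_i+f_{i+1}}\}\le2^{|f_i|+|f_{i+1}|}$$

possible values. By (6), this gives at most $2^{12\sigma}$ choices in total. The color and the entries $u_1,u_{t-2},u_{t-1},u_t$ contribute a further factor of at most $2K^4$. The number of records is therefore $2^{O(\sigma)}$.

### Proof of Lemma 4

Group the strokes into *phases*, which are maximal runs of one color. The initial level 0 begins a black phase. A phase has the same effect as its widest stroke. Call it *full* if that stroke has width 1, and *partial* otherwise. Discard a final black phase, since it causes no payments. Let $P$ be the number of remaining partial phases.

Let $D$ be the set on which the true and recorded pictures differ. It is initially empty. Line 2 runs only at the start of a phase. It does so only after a partial phase, because a full phase leaves $t=0$. By Lemma 3, each execution adds area at most $2/K$ to $D$.

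The phase itself paints some strip $S$ in the recorded picture. In the true picture it paints $S$ and an additional sliver, which has area at most $1/K$ and is empty if the phase is full. Thus $D\cap S$ is removed from $D$, and at most the sliver is added. The total area ever added to $D$ is at most $3P/K$, so the total area removed is also at most $3P/K$.

During a white phase, the payment differs from the weight truly whitened by at most $\rho_w$ times the combined area of $D\cap S$ and the sliver. The total error is therefore at most $4\rho_wP/K$.

It remains to bound $P$. There are $U(\max I,\min J)$ white phases, and $U(\max I,\max J)$ of them are full. By Lemma 1, the difference counts the cycles with $a\le\max I$ and $\min J\le b<\max J$. Similarly, there are $U(\max I,\min J)$ black phases followed by a white phase, and $U(\min I,\min J)$ of them are full. The difference counts the cycles with $\min I<a\le\max I$ and $b\ge\min J$. Hence $P\le N_{I,J}$.

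### Proof of Lemma 5

We claim that a tier-$j$ round can be deleted entirely if it is preceded by a level $a_0\le m-4kg_j$ and followed by a level $y_0\ge m+4kg_j$. The deletion records the cycles $[a_i,y_i]$ and $[a_i',b_i]$ of this round and of every round inside it.

We use induction downward from $j=L$. If there are inner rounds, the first is preceded by $a_k\le m-2kg_j=m-4kg_{j+1}$. Each is followed by a level at least $m+4kg_{j+1}$. They can therefore be deleted one after another.

Next, for $i=k,\dots,1$ in turn, the entries $a_{i-1},b_i,a_i,y_i,a_i',y_{i-1}$ are consecutive and satisfy

$$a_{i-1}\le a_i'\le a_i<y_i\le b_i\le y_{i-1}.$$

We delete $a_i,y_i$ and then $b_i,a_i'$. This proves the claim.

After the tier-1 round is deleted, only the cycle $[0,Q_0]$ remains. The two cycles of index $i$ in a tier-$j$ round cost

$$g_j^2\big[(2r_i-2+z_i-x_i)^2+(2r_i-z_i)^2\big].$$

Expanding, with $z_i^2=z_i$ and $(z_i-x_i)^2=I_{\{x_i\ne z_i\}}$, gives the stated expression.

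### Proof of Theorem 1

We may take $\varepsilon$ rational by decreasing it by at most a factor of two. The meter stores the latest level, initially 0, and runs Algorithm 1 on every square. On a rise from $q$ to $y$, it also pays $\sum_{a=q}^{y-1}\mu(a,a+1)$. This accounts exactly for the pairs with $b-a=1$. Let $\widetilde W$ be the total payment.

A cycle $[a,b]$ contributes to $N_{I,J}$ only for squares of size $w<b-a$. By Lemma 2, it contributes at most four times for each size. Lemmas 1 and 4 and Assumption 1 give

$$|\widetilde W-W|\le\frac{16\cdot4^p\kappa\lambda}{K}\sum_{\text{cycles }[a,b]}\ \sum_{w<b-a}w^p\le\frac{16\cdot4^p\kappa}{K(1-2^{-p})}\,W,$$

where $w$ runs over powers of two. Choose a power of four $K=O(1/\varepsilon)$ that makes the last coefficient at most $\varepsilon/3$. Divide all payments by $1-\varepsilon/3$ to obtain the outputs. The required bounds follow from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

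An inactive square has just received a stroke of width 1, so its record is determined by the latest level. At most $6h$ squares are active. By Lemma 3, the meter has at most

$$(Q+1)\,2^{O(h\sqrt K)}=Q^{O(1/\sqrt\varepsilon)}$$

reachable states. There are $O(Q)$ squares, and each payment is a sum of weights of cells in a $K\times K$ grid. Each transition therefore takes polynomial time.

### Proof of Theorem 2

The meter state is a function of the history. Policies for the instance and for the product model in Algorithm 2 therefore correspond, and they have the same distribution of $C$, $W$, and $\widehat W$. The product model can be built in time $n^{O(1)}Q^{O(1/\sqrt\varepsilon)}$.

Individual meter outputs may be negative. However, every path from the initial state has a nonnegative reading, so no reachable cycle has negative total output. Let $d(s)\ge0$ be the least reading of a path to product state $s$, computed by the Bellman–Ford algorithm. Replace the output $\omega$ on each transition from $s$ to $s'$ by $\omega+d(s)-d(s')\ge0$, and charge $d(s')$ on termination at $s'$. All costs are now nonnegative, and each terminating path has total cost $C+\widehat W$.

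In a finite Markov decision process with nonnegative rational costs, the minimum expected cost over proper policies is attained by a deterministic stationary policy. Such a policy and its value can be found in polynomial time by collapsing zero-cost end components and solving a linear program (de Alfaro (1999)). Applied to the product model, this gives a controller $\hat\pi$ whose memory is the meter state, with

$$\widehat V=E_{\hat\pi}[C+\widehat W]=\min_{\pi\text{ proper}}E_\pi[C+\widehat W].$$

Theorem 1 and $C\ge0$ now give (3).

### Proof of Theorem 3

Set $k=\lfloor(1536\varepsilon)^{-1/2}\rfloor$ and $L=\lfloor\log_2(Q/(4k))\rfloor$. Choose $\varepsilon_0$ so that $k\ge3$. Then $Q_0\le Q$, and $Q\ge1/\varepsilon$ gives $L\ge\frac12\log_2Q+2$.

*A path with restricted targets.* We first build a path $\mathcal P$ on which each station permits only one or two target levels. Its histories are those of Lemma 5, with exactly four inner rounds in each round of tier $j<L$.

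- A writing station charges to $b_i$ at no cost. The next leg consumes $(2r_i-1-x_i)g_j$, where $x_i$ is a fresh fair bit.
- A reading station lets the driver choose $z_i$ and charges to $y_i$ at cost $3g_j^2z_i$. The next leg consumes $(2r_i-1)g_j$.
- The last station charges to $Q_0$ at no cost, and the last leg consumes $Q_0$.

There are $O(k4^L)=O(Q^2)$ stations. By Lemma 5 and (4), the expected cost of any policy is

$$V_0+\sum_{\text{rounds}}g_j^2\,E[\text{number of wrong answers in the round}],\tag{7}$$

where $0<V_0\le\Gamma$ does not depend on the policy. A driver with perfect recall observes every $x_i$ and attains $V_0$.

Suppose that a controller with memory set $M$ costs at most $(1+2\varepsilon)V_0$. By (4), the sum in (7) is at most $kLG/4$.

For a round of tier $L$, let $X\in\{0,1\}^{kL}$ list the bits written in it and in the $L-1$ rounds that enclose it. Let $Z$ list the corresponding answers. A tier-$j$ round contains exactly $g_j^2$ rounds of tier $L$. The sum in (7) therefore equals the sum, over the $G$ rounds of tier $L$, of the expected Hamming distance between $X$ and $Z$. For one of these rounds, that expected distance is at most $kL/4$.

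Let $Y$ consist of the charge level and memory state at the end of that round's writing part. It takes at most $2|M|$ values. The string $X$ is uniform. The string $Z$ depends only on $Y$ and on later randomness that is independent of $(X,Y)$. Write $H_2$ for binary entropy. Data processing, Fano's inequality for each bit, and concavity of $H_2$ give

$$\log_2(2|M|)\ge I(X;Z)\ge kL\big(1-H_2(1/4)\big)\ge kL/6.$$

Thus $\log_2|M|\ge(k/12)\log_2Q$, which is a bound of the required order.

*Removing the restrictions.* For small rational $\eta>0$, define a path instance $\mathcal P_\eta$ that permits all target levels. At each station, let $F_i$ be zero up to the lowest target permitted in $\mathcal P$. Give it slope $3g_j$ between the two permitted targets, if there are two, and slope $1/\eta$ above the highest. This function is convex for small $\eta$. Independently with probability $\eta$, each leg is *exceptional* and consumes the lowest permitted target of the preceding station. Set $\beta=\eta^{-2}$.

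Below, constants in $O(\eta)$ depend on $\mathcal P$ but not on the controller. A driver who keeps to the permitted targets never pays a penalty and has bounded cost. Hence the optimal value of $\mathcal P_\eta$ is at most $V_0+O(\eta)$.

The first departure at any other level has conditional expected cost at least $1/\eta$, through either $F_i$ or the penalty. Since all costs are nonnegative, a $(1+\varepsilon)$-optimal controller makes such a departure with probability $O(\eta)$.

Replace all of its nonpermitted choices by permitted ones. This gives a controller for $\mathcal P$ with the same memory. The two runs can be coupled to agree unless a nonpermitted choice or an exceptional leg occurs, which has probability $O(\eta)$. Costs in $\mathcal P$ are bounded, so the new controller costs at most $(1+\varepsilon)V_0+O(\eta)$. For small enough $\eta$, this is at most $(1+2\varepsilon)V_0$, and the first part applies.

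### Proof of Theorem 4

Fix an integer $B\ge3$ and a multiple $k$ of $4B$. Given a 3-CNF formula with $N$ variables, put $L=\lceil4N/k\rceil$, $\nu=kL/(4B)$, and $Q=Q_0$. After adding unused variables, divide the variables into $B$ groups of size $\nu$.

Construct a binary code with $2^\nu$ words of length $4\nu$ and minimum distance at least $\nu/2$. A greedy search does this in time $2^{O(\nu)}$, since a Hamming ball of radius $\nu/2$ has at most $2^{4\nu H_2(1/8)}\le2^{3\nu}$ points. Identify the assignments to each group with the codewords. Identify the $kL$ pairs $(j,i)$ of a tier and an index with the positions in $B$ blocks of length $4\nu$, one block per group.

A *ticket* for an ordered triple of groups is an assignment to their variables that satisfies every clause contained in those groups. If some triple has no ticket, the formula is unsatisfiable and we stop. Otherwise, we build an instance whose histories are those of Lemma 5, governed by the following rules.

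- In a writing part, the driver chooses each $x_i$ and pays $(4r_i-4)g_j^2x_i$.
- After a writing part of tier $L$, a *query* draws a uniformly random triple of groups, and the driver selects a ticket for it.
- In a reading part, the driver pays $3g_j^2z_i$. If $(j,i)$ lies in a queried block, then $z_i$ must equal the corresponding bit of the ticket's codeword. Otherwise, the driver chooses $z_i$.
- After a reading part of tier $j>1$, with probability $3/4$ the ticket is discarded and another tier-$j$ round begins. With probability $1/4$, the reading part of the enclosing round begins with the same ticket.

A state needs only the tier, the position within the round, the charge level, the triple, and the ticket. For fixed $B$ and $k$, the instance has size $n=2^{O(N/B)}$ and can be built in time $2^{O(N/B)}$, with an absolute constant in the exponent.

Every policy is proper. The expected number of tier-$j$ rounds is $4^{j-1}$, so the expected number of queries is $G$. By Lemma 5, the expected cost is $\Gamma$ plus the expected cost of wrong answers, at $g_j^2$ each.

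If the formula is satisfiable, the driver can always write the encoding of one satisfying assignment and choose tickets and answers that agree with it. Hence $V^*=\Gamma$.

Now suppose that it is unsatisfiable. At a query, let $X$ be the $kL$ bits written in the $L$ rounds currently in progress. Let $\Delta$ be the Hamming distance, on the queried blocks, between $X$ and the codewords of the selected ticket.

Each reading part uses exactly one ticket. The present ticket is used by the current tier-$j$ round with conditional probability $4^{-(L-j)}=g_j^{-2}$. In that event, each disagreement at tier $j$ costs $g_j^2$. The expected cost of wrong answers is therefore at least the expected sum of $\Delta$ over all queries.

The string $X$ is fixed before the triple is drawn. Decode each of its blocks to a nearest codeword. The resulting assignment violates some clause, and the triple covers that clause with probability at least $B^{-3}$. When it does, the ticket differs from the decoded assignment on some queried group. The triangle inequality then gives $\Delta\ge\nu/4$. Using (4), we conclude that

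$$V^*\ge\Gamma+\frac{G\nu}{4B^3}=\Gamma+\frac{kLG}{16B^4}\ge\Gamma\Big(1+\frac1{3072B^4k^2}\Big).$$

An approximation with $\varepsilon=(64B^2k)^{-2}$ thus decides satisfiability. We may assume that $\psi\ge0$. Since $Q=k2^{L+2}$, the supposed algorithm would decide the formula, for fixed $B$ and $k$, in time

$$O\big(2^{\,c'N/B+4N\psi(\varepsilon)/k}\big),$$

where $c'$ is independent of $B$ and $k$. For fixed $B$, we have $\psi(\varepsilon)/k=64B^2\sqrt\varepsilon\,\psi(\varepsilon)\to0$ as $k\to\infty$. Choosing first $B$ and then $k$ large gives time $O(2^{\delta N})$ for any prescribed $\delta>0$. This contradicts ETH.

### Proof of Theorem 5

We reduce from the PSPACE-complete problem of deciding a quantified 3-CNF formula with $k$ variables. Use a single round, with $L=1$ and $Q=8k$. Write the variables in quantifier order. The driver chooses the existential bits, and fair coins choose the universal bits. In both cases, charge $(4r_i-4)x_i$.

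Next, draw a uniformly random clause and let the driver select one of its literals. During the reading part, force the answer for that variable to the value that makes the literal true. Leave the other answers free, and charge $3z_i$ for each answer. The instance is acyclic and has polynomial size. By Lemma 5, the expected cost is $\Gamma$ plus the expected number of wrong answers.

If the formula is true, the driver follows a winning strategy, selects a true literal, and answers every bit correctly. Thus $V^*=\Gamma$.

If it is false, then under any deterministic policy some outcome of the coins produces a violated clause. That outcome and that clause occur with positive probability and force a wrong answer. The tree of histories is finite, so a deterministic policy is optimal. Therefore $V^*>\Gamma$.
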